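# Complete and Asymptotically Optimal Planning with Relocations for Multi-Robot Ordered Storage and Retrieval on Grids of Bounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordered storage and retrieval, $m$ robots fill an $R\times C$ grid with $n=RC$ loads and later empty it, following prescribed arrival and departure sequences. Zhang, Geft, Yu and Bekris gave a prioritized planner that is complete for $m\le C$ robots on arrangements that need no relocations. It has no makespan guarantee. This paper shows that planners that relocate loads can handle every arrangement and approach the minimum makespan. For $R,C\ge3$, an online planner with lookahead at most $m$ is complete whenever some cell has no robot, and this condition is necessary. For $m\le C=O(R)$, its makespan is within a constant factor of optimal. The main result is a polynomial-time offline planner for grids of bounded aspect ratio. On every instance with $m\le C$, its makespan is $1+o(1)$ times the optimum as the grid grows, for both storage and retrieval. The guarantee extends to $m=o(n/\log n)$ for storage and to $m\le n/2$ for retrieval.

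## 1 Introduction

A warehouse without aisles makes full use of its floor, but leaves little room for the robots that serve it. Its usefulness depends on how quickly a team can fill and empty it when loads must arrive and leave in a given order.

Zhang, Geft, Yu and Bekris [1] formulated this question as makespan minimization on a grid served by a conveyor. They proved that an online prioritized planner is complete if there are at most $C$ robots and the arrangement supports both sequences without relocations. Their evidence on makespan is experimental: near-linear speedup on grids up to $30\times30$, and ratios of 1.09 to 1.21 against a coupled solver for two robots on grids up to $6\times6$. They leave the optimality gap and the retrieval of blocked loads as future work.

This paper addresses both questions. The main idea is that a vanishing fraction of the floor suffices for temporary lanes, along which nearly all working robots travel as one rigid convoy. A linear program decides what the convoy carries and, up to lower-order terms, bounds the makespan of every plan from below. A slower routine handles the short period in which the grid is almost full.

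**Contributions:** The first three results hold for all arrangements, sequences and initial robot positions. The two planners relocate loads.

- **Completeness (Theorem 1).** For $R,C\ge3$, both problems are solvable exactly when $1\le m\le n+C-1$. An online planner solves all these instances. It is a constant-factor approximation when $m\le C=O(R)$.
- **Asymptotic optimality (Theorems 2 and 3).** For $C=\Theta(R)$ and $m\le C$, a polynomial-time offline planner has approximation ratio $1+O(R^{-1/35})$ in both phases. The ratio remains $1+o(1)$ for $m=o(n/\log n)$ in storage and $m\le n/2$ in retrieval.
- **Speedup (Corollary 1).** For $C=\Theta(R)$, the optimal retrieval makespan is $(1+o(1))nR/m$ if $m=o(R)$, and $(1+o(1))n$ if $2R\le m\le n/2$.
- **Separation (Proposition 1).** On square grids with $m\le C$, the retrieval planner of [1] can be a factor $\Omega(C)$ from optimal, even on an arrangement that meets its assumptions.

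The guarantees are asymptotic. No improvement is claimed at the grid sizes tested in [1].

## 2 Related Work

**High-Density Storage and Retrieval.** Puzzle-based storage goes back to Gue and Kim [4]. Geft, Bekris and Yu [2] showed that relocation-free arrangements always exist for $C\ge3$. They also treat storage as retrieval in reverse, a symmetry used below. Later work handles bounded perturbations of the departure order and uses the I/O row as a buffer [3]. Both papers move one load at a time. Exact and heuristic methods exist for a multi-robot problem with stack-like lanes [5]. To our knowledge, no approximation guarantee was known for the problem of [1].

**Multi-Agent Path Finding (MAPF).** Feasibility of sliding puzzles is classical [6,7], as is routing by matchings [8]. Simulating swaps inside small subgrids gives constant-factor makespan bounds on dense grids [9,10], and highways give small constants on random instances [11]. Gozon and Yu [12] obtain constant-factor bounds for random sliding-tile instances under the collision rule used here. Lemma 2 adapts the subgrid technique. In those works each item moves by itself, whereas here a limited team must carry the items, return empty and respect the conveyor.

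**Multi-Agent Warehouse Rearrangement.** Planners for robots that drive beneath shelves [13,14] emphasize empirical performance. Joining loaded trips into Euler tours through a minimum-cost set of empty trips comes from the stacker crane problem [15,16]. Rounding a basic solution of a linear program follows [17].

## 3 Problem Formulation

### 3.1 System Setup

The model is that of [1], without the restriction $m\le C$.

**Environment and Layout.** The grid $G$ has $C$ columns and rows $0,\dots,R$, so it has $N=n+C$ cells. Row 0 is the I/O row, and rows $1,\dots,R$ form the storage area $W$. The *depth* of a cell is its row number. An *arrangement* $\mathcal A$ assigns the $n$ loads bijectively to the cells of $W$. A *hole* is a cell without a load, and a *vacancy* is a cell without a robot. Throughout, $R,C\ge3$ and $m\ge1$.

**Robot Actions and Movement.** In one timestep a robot moves forward one cell, rotates by 90 degrees, picks up a load, drops a load or waits. Unloaded robots may pass beneath loads. No cell may contain two robots or two loads. A robot may enter a cell that another is leaving only if both move in the same direction. Robots start unloaded.

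### 3.2 Problem Definition

**Operational Phases.** In *storage*, the conveyor presents the arrival sequence $A$ in batches of $C$ loads, one per column. The plan chooses when each load is pushed onto the I/O cell of its column. The next batch appears once the current one has been pushed. The goal is to reach $\mathcal A$.

In *retrieval*, the loads start in $\mathcal A$. The conveyor receives them from any I/O cell in the order $D=(1,\dots,n)$, at most one per timestep, at times chosen by the plan.

The plans constructed below use the conveyor only at cells with no robot. The lower bounds do not assume this.

**Objective.** Let $T^*$ be the minimum makespan over all collision-free plans. The formulation of [1] permits *relocations*, that is, drop-offs at intermediate cells, although its planners do not use them. An arrangement *satisfies* a sequence if the loads can be handled one at a time in that order without relocations. This property is not assumed here.

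## 4 Preliminaries

Two known results are used.

**Fact 1 ([8]).** Any permutation of tokens on an $a\times a'$ grid can be realized in $O(a+a')$ rounds, each of which swaps tokens across the edges of a matching. The rounds are computable in polynomial time.

**Fact 2 ([6,7]).** Let labeled loads slide one at a time into adjacent holes, in a rectangle with both sides at least 3. With at least two holes, every placement is reachable. With one hole, for every placement and any two loads, either that placement or the one with those two loads exchanged is reachable.

A configuration is *at rest* if no robot carries a load. Robots are interchangeable, and orientations can be reset in two steps. The following lemmas start and end at rest, and their motions are computable in polynomial time.

**Lemma 1 (Repositioning).** In a rectangle with sides at most $d$, the robots can move to any set of equally many cells in $O(d)$ steps, without leaving the rectangle.

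*Proof.* Apply Fact 1. Only swaps between a robot and a vacancy require action. The robot turns and enters the vacancy, so a round takes three steps. ∎

**Lemma 2 (Rearrangement).** Let a rectangle with sides between 3 and $d$ contain at least $w\ge1$ robots, $w$ vacancies and $3w$ holes. Any placement of its loads and robots in which at most $k$ loads change cells can be reached in $O(d(1+k/w))$ steps, without leaving the rectangle.

**Lemma 3 (Admission).** Let $m\le n/2$ and $4j\le R$. Suppose that rows $0,\dots,2j$ contain no load and a full batch is waiting. The next $j$ batches can be placed in rows $2,4,\dots,2j$, each load in its entry column, in $O(R+C+j^2C/m)$ steps.

Lemmas 2 and 3 are proved in the Appendix.

## 5 Planning Algorithms

### 5.1 Online Planner

Let $w=\min\{m,\,N-m,\,\lfloor C/3\rfloor\}$.

*Storage.* Split each batch into $\lceil C/w\rceil$ groups of at most $w$ consecutive loads. For each group, clear its entry cells of robots by Lemma 1 and push its loads. Then move them to their cells in $\mathcal A$ by Lemma 2 on $G$.

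*Retrieval.* Use Lemma 2 on $G$ to put the next $w$ loads, or all that remain, on robot-free I/O cells. Let the conveyor receive them, and repeat.

### 5.2 Layout of the Offline Planner

Fix $\alpha\ge1$, and assume $R/\alpha\le C\le\alpha R$ and $m\le n/2$. Implicit constants for the offline planner depend only on $\alpha$. The number of working robots is $u=m$ for storage and $u=\min\{m,2R\}$ for retrieval. Put
$$Z=\frac{nR}{u},\qquad \varepsilon=\Big(\frac{u+R}{n}\Big)^{1/35}.$$
Assume that $\varepsilon$ is below a sufficiently small constant depending on $\alpha$. By definition,
$$u\le\varepsilon^{35}n,\qquad R=\Omega(\varepsilon^{-35}),\qquad R\le\varepsilon^{35}Z. \tag{1}$$
The layout uses the lengths
$$g=\lceil\varepsilon R\rceil,\qquad h=\lceil\varepsilon^4R\rceil,\qquad b=\lceil\varepsilon^7R\rceil,\qquad q=\lceil\sqrt u\,\rceil .$$

*Blocks.* Rows $0,\dots,h$ form the *apron*. Directly behind it, pack a maximal array of $b\times b$ *blocks*, starting from the left. The rectangle they cover is the *yard*. There are $P=\Theta(\varepsilon^{-14})$ blocks. Those in the first $\lceil h/b\rceil$ block rows are *staging blocks*, and the others are *core blocks*. The core blocks cover all but $O(\varepsilon^4n)$ cells of $G$.

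In each block, the leftmost $q$ columns and the deepest $q$ rows are *lanes*. Their intersection is the *dock*. The $(b-q)^2$ cells outside the lanes form the *shelf*. Let $\delta(B,B')$ be the Manhattan distance between corresponding cells of blocks $B$ and $B'$.

Define two block capacities,
$$V=\lfloor(1-\varepsilon^3)b^2\rfloor,\qquad U=(b-q)^2-(P+1)u .$$
By (1), $bq=O(\varepsilon^{24}n)$ and $Pu=O(\varepsilon^{21}n)$, while $\varepsilon^3b^2=\Theta(\varepsilon^{17}n)$. Hence
$$U-V=\Omega(\varepsilon^{17}n). \tag{2}$$

*Sectors.* Cut the apron and the staging rows vertically, at block boundaries, into $\Theta(1/\varepsilon)$ rectangles of width between $g$ and $3g$. Each of these *sectors* has $\Theta(\varepsilon^5n)$ cells and $\Theta(\varepsilon^5n/b^2)$ staging blocks.

*Convoy.* A *convoy* consists of $\mu$ robots, where $u/2\le\mu\le u$, in a fixed pattern within one dock. The yard is *tidy* if it is at rest, contains the convoy, and has all its loads and other robots on shelves. The convoy can then translate rigidly along the lanes from $B$ to $B'$ in $\delta(B,B')+O(1)$ steps, loaded or not. This is collision-free because all its robots move in the same direction.

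A *transfer* takes a load from one block to another, possibly the same. A *return flow* for a weighted set of transfers is a nonnegative flow on ordered pairs of blocks that forms a circulation together with the transfers. The *work* is the total weighted $\delta$-length of this circulation.

**Lemma 4 (Transport).** In a tidy yard, give each load a target block. Suppose that each block initially contains at most $U$ loads and is the target of at most $U$ loads. If the transfers have a return flow with work $L$, then a tidy configuration with every load in its target block can be reached, within the yard, in $L/\mu+O(nb/u+P^2R)$ steps.

The proof is in the Appendix.

### 5.3 Choosing the Transfers

*Epochs.* List the loads in the order $A$ for storage, and in the reverse of $D$ for retrieval. Let
$$M=C\lceil\varepsilon^6R\rceil,\qquad E=\lfloor(1-\varepsilon)n/M\rfloor=\Theta(\varepsilon^{-6}).$$
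The first $EM$ loads are the *bulk*, split into consecutive *epochs* $1,\dots,E$ of $M$ loads each. The rest form the *tail*, whose size is between $\varepsilon n$ and $2\varepsilon n$.

*Homes.* Each bulk load gets a core block as its *home*, with at most $V$ loads per block. First, each core block takes as many as possible of the bulk loads whose cells in $\mathcal A$ lie on its shelf. The remaining $O(\varepsilon^3n)$ bulk loads are called *displaced* and are assigned arbitrarily. There is room, since the total capacity is $(1-O(\varepsilon^3))n$.

*Itineraries.* An *itinerary* for a load of epoch $e$ is a sequence of blocks $(B_{e-1},B_e,\dots,B_E)$. The first is a staging block, the others are core blocks, and $B_E$ is the load's home. For storage, $B_{e-1}$ must lie in the sector of the load's entry cell. Call $B_i$ the block at *level* $i$, and $B_{i-1}\to B_i$ the $i$-th transfer.

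A linear program gives each bulk load nonnegative weights on its itineraries, summing to 1. It minimizes $\sum_{i=1}^E T_i$ subject to the following constraints.

1. At each level, each block has total weight at most $V$.
2. For each $i$, the $i$-th transfers have a return flow with work at most $uT_i$. These flows are variables of the program.
3. For retrieval only, $T_i\ge M$ for each $i$.

Let $\Lambda$ be its optimal value. The planner solves the program and rounds the solution to one itinerary per load, as in Lemma 7.

### 5.4 Storage

All robots belong to the convoy. Lemma 1 repositions them between operations as needed.

1. For $i=1,\dots,E$:
   - Admit epoch $i$ into the apron by Lemma 3.
   - In each sector in turn, use Lemma 2 with all robots to put these loads on the shelves of their staging blocks.
   - Execute all $i$-th transfers by Lemma 4. This empties the staging blocks.
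2. Visit each core block with the convoy, and use Lemma 2 in that block to put its non-displaced loads on their final cells. Then place the displaced loads by Lemma 2 on $G$.
3. While $j\ge2$ batches remain, let $j'=\lfloor j/2\rfloor$ and do the following:
   - Move the loads in rows $1,\dots,2j'$ to deeper holes by Lemma 2.
   - Admit $j'$ batches by Lemma 3.
   - Put all loads in $G$ on their final cells by Lemma 2.
4. Store the last batch with the online planner.

### 5.5 Retrieval

Retrieve the tail with the online planner. Move the displaced loads to their home shelves by Lemma 2 on $G$. Then, for $i=E,\dots,1$, execute the $i$-th transfers backward by Lemma 4, using the reversed return flow. The $m-u$ surplus robots wait on shelves.

This brings epoch $i$ to the staging blocks. Its delivery from there depends on the team size.

*Small teams* ($u\le\varepsilon^2R$). All robots belong to the convoy. They deliver epoch $i$ before the next transfers, in groups of $g$ consecutive loads, the last of which may be smaller. For each group they visit the sectors from left to right, using Lemma 1 in the union of two adjacent sectors. In each sector, Lemma 2 puts the group's loads on the I/O row. The robots then leave that row, and the conveyor receives the group.

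*Large teams* ($u>\varepsilon^2R$). Here the conveyor must run while the convoy works. Assign $F=5h$ working robots to each sector as *feeders*. They number $O(\varepsilon^3R)=O(\varepsilon u)$ in total, so the convoy retains $\mu=(1-O(\varepsilon))u$ robots.

Each feeder owns a strip of $\lfloor g/F\rfloor$ apron columns in its sector. By (1), this width is between 1 and $h$. Rows $1,\dots,h$ of a sector's strips have $\Theta(\varepsilon^5n)$ cells, which exceeds $M+F$.

Deal the loads of epoch $i$ in each sector cyclically to its feeders, in departure order. Once the previous delivery has finished, use Lemma 2 with $u$ robots in each sector in turn to put these loads in the strips. Fill each strip in departure order, row by row from row 1. Then station the feeders in row 1 and make the yard tidy. The feeders deliver epoch $i$ while the convoy executes the next transfers.

Count steps from the start of this delivery. The feeder of the epoch's $j$-th departing load sets out at step $j+1$. It fetches the load, carries it straight to the I/O row, drops it and returns to row 1. The conveyor receives the load at step $j+F$.

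## 6 Properties

### 6.1 Completeness

**Lemma 5.** For both problems, $T^*\ge n(R+1)/m-R$. For retrieval, also $T^*\ge n$. In the setting of Section 5.2, $T^*\ge Z/2$.

*Proof.* The depths of the cells of $W$ sum to $n(R+1)/2$, so the robots make at least that many moves in one vertical direction. For each robot, the numbers of moves in the two vertical directions differ by at most $R$. Thus $mT^*\ge n(R+1)-mR$.

The second bound is the conveyor's rate limit. The third follows from the first if $u=m$, and from the second otherwise. ∎

**Theorem 1.** Let $R,C\ge3$. For every arrangement, sequence and initial placement of $m\ge1$ robots, storage and retrieval are solvable if and only if $m\le N-1$. In that case the online planner looks at most $w$ loads ahead and has makespan $O(n(R+C)/w)$. For $m\le C=O(R)$, this is $O(T^*)$.

*Proof.* If $m=N$, a robot can move only if the robot ahead of it moves in the same direction. This fails at the boundary, so no robot can move.

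Otherwise $w\ge1$. The grid always has at least $w$ robots, $w$ vacancies and $N-n=C\ge3w$ holes. Hence Lemma 2 applies to each of the $O(n/w)$ groups, and each group takes $O(R+C)$ steps. If $m\le C$, then $w\ge m/5$, and Lemma 5 gives the last claim. ∎

**Robustness.** Let $m\le C$. Suppose that departures are revealed one at a time, and that two loads can leave out of order only if their labels differ by at most $k\le2C/3$. The bound $O(n(R+C)/w)$ is still attainable.

To see this, keep the $C$ lowest remaining labels on the I/O row, and refill it by Lemma 2 after every $w$ departures. Consider the $j$-th load to leave after a refill. Of the smaller labels present at that refill, at most $j-1$ leave before it and at most $k$ leave after it. Its rank is therefore at most $w+k\le C$, so it is already on the I/O row.

**Plans without relocations.** If $\mathcal A$ satisfies the sequence, solvability for $m\le N-1$ does not require relocations. Carry one load at a time along its access path. Since $G$ minus the carrier's cell is connected, unloaded robots can be shifted one at a time to bring a vacancy to the next cell of the path.

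### 6.2 Makespan Optimality

The next lemma compares the linear program with an arbitrary plan. Such a plan may pack some regions completely, leaving no room for lanes. The proof creates this room by mixing the plan with a small amount of a uniformly spread solution.

**Lemma 6.** The linear program is feasible, $\Lambda=O(Z)$, and $\Lambda\le T^*+O(\varepsilon Z)$. For retrieval, also $\Lambda\le Z+n+O(\varepsilon Z)$, and $\Lambda\le n+O(\varepsilon Z)$ if $u=2R$.

*Proof.* In each solution below, a load's staging block is uniformly distributed over the staging blocks of one sector. At any level, only one epoch uses staging blocks. Each of them thus has weight $O(Mb^2/(\varepsilon^5n))=O(\varepsilon b^2)$, which is at most $V$. Level $E$ respects the capacities by the choice of homes. Constraint 1 therefore needs checking only for core blocks at levels $1,\dots,E-1$.

*A map to the core.* Suppose the core blocks form an array with $K_x$ columns and $K_y$ rows. Cut the columns of $G$ at the positions $\lfloor jC/K_x\rfloor$ and its rows at the positions $\lfloor j(R+1)/K_y\rfloor$. Let $\varphi$ map the cells of each resulting rectangle to the corresponding core block. The sides of these rectangles lie between $b$ and $(1+O(\varepsilon^4))b$. Consequently:

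- each core block has at most $\beta=(1+O(\varepsilon^4))b^2$ preimages;
- $\delta(\varphi(v),\varphi(v'))\le|v-v'|+2b$, where $|\cdot|$ is the Manhattan norm;
- the block $\varphi(v)$ lies within distance $O(\varepsilon^4R)$ of $v$.

*A spread solution.* Send each load from an admissible sector to a uniformly random core block, keep it there through level $E-1$, and then send it home. Loads of epoch $E$ go home directly. Use the reversed transfers as return flows.

There are at least $n/\beta$ core blocks, so each has weight at most $(1-\varepsilon)\beta\le V$ at levels below $E$. The total work is $O(nR)$, and $n\le2Z$ for retrieval. This gives a feasible solution $X'$ of value $O(Z)$.

*A solution from an optimal plan.* Suppose $u=m$. Take an optimal plan, read backward in time for retrieval, so that the epochs enter $G$ in order. Set $t_0=0$ and $t_E=T^*$. For $0<i<E$, let $t_i$ be the time at which epoch $i$ has finished entering. For retrieval, $t_i-t_{i-1}\ge M$.

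For a load $\ell$ of epoch $e$, let $p_\ell^{e-1}$ be its entry cell. For $i\ge e$, let $p_\ell^i$ be its cell at time $t_i$.

Fix $i$. Close each robot's walk during $[t_{i-1},t_i]$ by a path of length at most $R+C$. This gives an integral circulation on $G$. Remove the moves that carry loads of epochs $1,\dots,i$. For each such load $\ell$, the removed moves form a walk from $p_\ell^{i-1}$ to $p_\ell^i$.

The remaining flow has one unit of supply at each $p_\ell^i$ and one unit of demand at each $p_\ell^{i-1}$. Decomposing it into paths, possibly trivial, and cycles gives a permutation $\sigma_i$ of these loads with
$$\sum_\ell\Big(|p_\ell^{i-1}-p_\ell^i|+|p_\ell^i-p_{\sigma_i(\ell)}^{i-1}|\Big)\le m\,(t_i-t_{i-1}+R+C). \tag{3}$$

Replace every point by its image under $\varphi$. Summed over all $i$, the left side of (3) grows by $O(Enb)=O(\varepsilon nR)$.

Next, replace each load's first block by a uniformly random staging block in the sector of its entry cell, and its last block by its home. Each replaced block occurs in two distances in (3). Each replacement has length $O(\varepsilon R)$, except that the $O(\varepsilon^3n)$ displaced loads may need length $O(R)$. The total increase is again $O(\varepsilon nR)$.

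The resulting sequences are itineraries, and the permutations $\sigma_i$ supply return flows. Take expectations over the staging blocks, and note that $E(R+C)=O(\varepsilon Z)$. This gives a solution $X$ of constraints 2 and 3 with $T_i\ge t_i-t_{i-1}$ and $\sum_i T_i\le T^*+O(\varepsilon Z)$. Its core weights at levels below $E$ are at most $\beta$, because the loads occupy distinct cells at each time $t_i$.

In the mixture $(1-\varepsilon)X+\varepsilon X'$, these weights are at most
$$(1-\varepsilon)\beta+\varepsilon(1-\varepsilon)\beta=(1-\varepsilon^2)\beta\le V .$$
The mixture is therefore feasible, and its value is at most $T^*+O(\varepsilon Z)$.

*A direct solution for retrieval.* Keep each load at home at all levels except its first. For that level, use the sector in front of its cell in $\mathcal A$. Use the reversed transfers as return flows. Let $S_i$ be the sum of the depths in $\mathcal A$ of the loads of epoch $i$. Then
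$$\Lambda\le\sum_i\max\{M,\,2S_i/u\}+O(\varepsilon Z).$$
Since $\sum_iS_i\le n(R+1)/2$, this is at most $Z+n+O(\varepsilon Z)$.

If $u=2R$, then $2S_i/u\le M$, so $\Lambda\le n+O(\varepsilon Z)\le T^*+O(\varepsilon Z)$. This also covers the remaining case $u<m$. ∎

**Lemma 7.** In polynomial time one can find optimal values $T_i$ and one itinerary per bulk load such that each block has at most $U$ loads at each level, and the $i$-th transfers have a return flow with work at most $uT_i+O(EPR)$.

*Proof.* A load's itineraries are paths in a layered graph of polynomial size, and the constraints depend only on arc weights. Solve the program in arc variables and decompose the solution into paths. Restrict the original program to these paths and compute a basic optimal solution.

This program has $EM+O(EP)$ constraints, so at most that many variables are nonzero. Each of the $EM$ loads accounts for at least one. Thus only $O(EP)$ loads use more than one itinerary. Give each of them a single one of its itineraries.

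Block weights grow by $O(EP)=O(\varepsilon^{-20})$, which is less than $U-V$ by (1) and (2). When weight moves from a transfer $s\to t$ to a transfer $s'\to t'$, add that weight to the return flow on $s\to s'$ and $t'\to t$. This preserves the circulation and adds $O(R)$ work per affected load for each $i$. ∎

Two estimates are common to both phases. By Lemmas 4 and 7 and by (1), the number of steps for the $i$-th transfers is at most
$$\frac u\mu\,T_i+O\Big(EPR+\frac{nb}u+P^2R\Big)=\frac u\mu\,T_i+O(\varepsilon^7Z). \tag{4}$$
A sector contains at most $M=O(\varepsilon^6n)$ loads whenever it is rearranged, so Lemma 2 applies to it with parameter $u$. Including repositioning, the number of steps to rearrange one epoch in all sectors is
$$O(R/\varepsilon+gM/u)=O(\varepsilon^7Z). \tag{5}$$

**Theorem 2.** Fix $\alpha\ge1$. Let $R/\alpha\le C\le\alpha R$, and let $(m+R)/n$ be sufficiently small in terms of $\alpha$. On every storage instance, the offline planner computes in polynomial time a collision-free plan of makespan at most
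$$\Big(1+O\Big(\Big(\frac{m+R}{n}\Big)^{1/35}+\frac{m\log n}{n}\Big)\Big)\,T^* .$$
The ratio is $1+O(R^{-1/35})$ for $m\le C$, and $1+o(1)$ for $m=o(n/\log n)$.

*Proof.* In Step 1, each epoch starts with an empty apron, and $2M/C\le h$. Lemma 3 therefore applies and takes $O(R+\varepsilon^{12}Z)$ steps. By (4) with $\mu=u$ and by (5), Step 1 takes $\Lambda+O(\varepsilon Z)$ steps in total. It ends with every bulk load at home.

In Step 2, the lanes of each block provide at least $u$ vacancies and $3u$ holes. The visits take $O(PR+nb/u)$ steps, and the displaced loads take $O(R+\varepsilon^3Z)$ steps. Both quantities are $O(\varepsilon Z)$.

In Step 3, $j\le2\varepsilon R$. The grid contains $(R-j)C$ loads, so they fit behind row $2j'$. Each rearrangement moves at most $2jC$ loads and has at least $jC/2$ holes available. Apply Lemma 2 with parameter $\min\{m,\lfloor jC/6\rfloor\}$. Together with Lemma 3, this bounds an iteration by $O(R+jCR/m)$ steps.

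Since $j$ decreases geometrically, Step 3 takes $O(R\log R+\varepsilon Z)$ steps. Step 4 takes $O(R+CR/m)=O(\varepsilon Z)$ steps.

The makespan is thus at most $\Lambda+O(\varepsilon Z+R\log R)$. The claim follows from Lemmas 5 and 6 and from $R/Z=m/n$. ∎

**Theorem 3.** Fix $\alpha\ge1$. Let $R/\alpha\le C\le\alpha R$ with $R$ sufficiently large, and let $m\le n/2$. On every retrieval instance, the offline planner computes in polynomial time a collision-free plan of makespan at most $(1+O(R^{-1/35}))\,T^*$.

*Proof.* Here $\varepsilon=\Theta(R^{-1/35})$. The online planner has $w=\Omega(u)$, so the tail takes $O(\varepsilon Z)$ steps. Afterward there are at least $\varepsilon n\ge3u$ holes, so moving the displaced loads takes $O(R+\varepsilon^3Z)$ steps.

For a small team, a group fits on the I/O row of any sector. Delivering it takes $O(R+g^2/u)$ steps. An epoch has $O(M/g)$ groups, so its delivery takes $O(M/\varepsilon+gM/u)$ steps. This is $O(\varepsilon^7Z)$, because $u\le\varepsilon^2R$ implies $n\le\varepsilon^2Z$. With (4), the makespan is at most $\Lambda+O(\varepsilon Z)$.

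For a large team, first check the delivery schedule. The strips and the yard are pairwise disjoint, so the feeders and the convoy do not interfere. The cells in front of a load in its strip held only earlier loads. A feeder's trip therefore takes at most $3h+O(1)\le4h<F$ steps.

When a feeder sets out for the $j$-th load, its previous load, if any, has index at most $j-F$ and was received by step $j$. Hence the feeder is idle and its I/O cells are clear. The schedule is valid and takes $M+F$ steps.

Since $T_i\ge M$ and $F=O(R)$, the $i$-th transfers and the concurrent delivery together take at most $(1+O(\varepsilon))T_i+O(\varepsilon^7Z)$ steps. Add (5) for each epoch, and $M+F=O(\varepsilon Z)$ for the final delivery. As $\Lambda=O(Z)$, the makespan is again at most $\Lambda+O(\varepsilon Z)$.

Lemmas 5 and 6 complete the proof. ∎

**Corollary 1.** Let $C=\Theta(R)$ and $R\to\infty$. The following hold for every arrangement.

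- For storage, $T^*=\Theta(nR/m)$ if $m=o(n/\log n)$.
- For retrieval, $T^*=(1+o(1))\,nR/m$ if $m=o(R)$.
- For retrieval, $T^*=(1+o(1))\,n$ if $2R\le m\le n/2$.

*Proof.* The two preceding proofs give $T^*\le\Lambda+o(Z)$. Combine the upper bounds on $\Lambda$ in Lemma 6 with Lemma 5. ∎

### 6.3 Comparison with Prioritized Planning

The retrieval planner of [1] plans deliveries in departure order and treats later loads as static obstacles. The following bound therefore applies to it.

**Proposition 1.** For $R=C\ge3$ there is an arrangement satisfying $D$ with the following property. For every $m\le C$, any plan in which each load avoids the initial cells of all later loads has makespan $\Omega(C)\cdot T^*$.

*Proof.* Take the path that starts at the leftmost cell of row 1 and traverses all even rows of $W$. Consecutive even rows are joined by one cell, alternately at the right and left ends. This is an induced path with $p\ge n/3$ cells, and only its first cell touches the I/O row.

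Place loads $1,\dots,p$ along the path, and the others arbitrarily. Every other cell of $W$ is adjacent to the path, so the arrangement satisfies $D$. Load $k\le p$ must follow the path and travel at least $k$ cells. The makespan is thus at least $p^2/(2m)=\Omega(n^2/m)$, whereas $T^*=O(nC/m)$ by Theorem 1. ∎

## 7 Conclusion

On grids of bounded aspect ratio with at most $C$ robots, relocations allow ordered storage and retrieval to be planned offline, in polynomial time, with asymptotically minimum makespan. For $R,C\ge3$, completeness requires only one robot-free cell and no condition on the arrangement.

The exponent $1/35$ was chosen to keep the estimates simple, and a practical planner would need much faster convergence. It also remains open whether the ratio $1+o(1)$ can be achieved with short lookahead or on very elongated grids.

## Appendix: Full Proofs of the Motion Lemmas

### Proof of Lemma 2

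*Local operations.* Cut each side into intervals of length 3, 4 or 5. This gives a grid of *tiles* with 9 to 25 cells each.

Consider one tile, or two adjacent tiles, containing a robot and a vacancy. A load can slide into an adjacent hole there in $O(1)$ steps: use Lemma 1 to put a robot under the load and a vacancy on the hole, then pick up, move and drop. Hence every placement allowed by Fact 2 is reachable there in $O(1)$ steps, with any final robot positions.

*Reduction to exchanges.* The required change extends to a permutation of the contents of at most $2k$ cells. Every permutation is a product of two involutions. It thus suffices to exchange the contents of at most $w$ disjoint pairs of cells in $O(d)$ steps, leaving all other loads unchanged. Lemma 1 sets the robot positions at the end.

Discard pairs of two holes. At least $2w$ holes lie outside the remaining pairs, so each pair can be given two holes of its own. Put an imaginary load on any hole that belongs to a pair. A motion with imaginary loads remains valid without them, if robots wait instead of picking them up or dropping them.

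There are now disjoint quadruples of *items*, each consisting of two holes followed by two loads. A quadruple shares a tile with at most 96 others. Greedy coloring gives at most 97 classes, within each of which distinct quadruples share no tile. Treat one class at a time, and call its items *marked*. Let $\tau_i^1,\dots,\tau_i^4$ be the tiles of the items of quadruple $i$.

*Gathering.* By Lemma 1, put a robot and a vacancy in each $\tau_i^1$. Together with the first hole, they form *party* $i$. For $j=1,2,3$, apply Fact 1 to the tile grid, with a permutation that sends $\tau_i^j$ to $\tau_i^{j+1}$ for every $i$. Each party follows its token. At the end of this routing, the next item of its quadruple joins it.

Only swaps that involve a party need action. For such a swap, rearrange the two tiles so that each party changes tile, while marked items that have not yet joined a party stay in their tiles. This is possible for three reasons:

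- Each party supplies a robot, a vacancy and a hole.
- Each tile must hold at most three party items and three waiting items, so there is room.
- The two tiles contain at least six unmarked items. If there is only one hole, these are all loads, and two of them absorb the possible exchange in Fact 2.

The swaps of a round use disjoint rectangles, so they run in parallel. Gathering takes $O(d)$ steps.

*Exchanging and undoing.* Each quadruple now lies in its own tile, with a robot and a vacancy. This tile has two holes. By Fact 2, the two marked loads can be exchanged while all other loads and all robot cells are restored.

Now run the gathering motion backward. Pickups and drop-offs trade roles, and each round of moves needs only a constant number of extra rotations. The collision rules are symmetric in time. The sets of cells containing loads and robots are the same as at the end of gathering, so the reversed motion is valid. Its net effect, together with the preceding steps, is exactly the required exchanges. ∎

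### Proof of Lemma 3

Tile rows $0,\dots,2j-1$ with $jC$ vertical dominoes, and order them along a snake. Split this order into $\min\{m,jC\}$ runs of at most $\lceil jC/m\rceil$ dominoes. By Lemma 1, put one robot on an odd-row cell of each run. Put all other robots behind row $2j$, where there are at least $n/2$ cells.

Repeat the following $j$ times.

1. Push a batch. All loads admitted by this procedure are now on even rows, at depth at most $2j-2$.
2. Each robot with a run traverses it, moves each load to the deeper cell of its domino, and returns to its starting cell.
3. These robots step one row deeper, repeat Step 2 with all dominoes shifted one row deeper, and step back.

The runs are disjoint, so there are no collisions. Each repetition moves these loads two rows deeper and takes $O(1+jC/m)$ steps. ∎

### Proof of Lemma 4

The lanes of a block have at least $5q^2\ge5u$ cells. As long as the block's loads fit on its shelf, Lemma 2 with parameter $\mu$ applies in the block where the convoy is docked. Moving $\mu$ chosen loads between the shelf and the convoy's cells then takes $O(b)$ steps.

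*Tours.* For each ordered pair of distinct blocks, group the loads making that transfer into bundles of $\mu$. Fewer than $\mu$ loads per pair are left over. Represent each bundle by a *loaded arc*.

Balance this multigraph by a minimum-length set of *empty arcs*, each leading from a block with excess indegree to a block with excess outdegree. The given return flow and the leftover transfers, both divided by $\mu$, balance it fractionally. By the triangle inequality and the integrality of the transportation problem, all arcs together have length at most $L/\mu$. There are at most $2n/\mu$ arcs.

The convoy travels to each of the at most $P$ components and follows an Euler tour, carrying the corresponding bundle along each loaded arc. This takes $L/\mu+O(nb/\mu+PR)$ steps.

*Capacity.* Along a tour, arrivals at a block alternate with departures from it. No block has both an entering and a leaving empty arc.

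If a block has no leaving empty arc, every departure removes $\mu$ loads. Its load count therefore never exceeds its initial value by more than $\mu$.

If a block has no entering empty arc, every arrival adds $\mu$ loads. Its count therefore never exceeds its value after the tours by more than $\mu$. That value is at most $U+P\mu$, allowing for leftovers.

In both cases the count is at most $U+(P+1)\mu\le(b-q)^2$, so the loads always fit on the shelf.

*Leftovers.* Fewer than $P^2\mu$ loads remain to be transferred. Lemma 2 on the yard moves them to their target shelves and restores tidiness in $O(P^2R)$ steps. ∎
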